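\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
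\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Angle}{Angle}
\DeclareMathOperator*{\plim}{plim}

\begin{document}

\begin{center}
\Large
{\bf A short proof of the geometric consistency of principal component scores for high-dimensional mixture data}
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we give a short proof of a theorem of Yata and Aoshima, which finds the limits of the sample principal component scores of a $k$-class mixture when the dimension grows and the sample size is fixed.
First, we observe that the true scores are orthonormal and that the $i$th of them cannot distinguish classes $i+1,\dots,k$.
These two facts determine their limits.
Next, we show that the sample scores are exactly the true scores of a second mixture, built from the data by removing noise.
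The theorem follows without expanding or perturbing any eigenvector.
Finally, we note that the proof dispenses with one of the original conditions.
\end{abstract}

\section{Introduction}
High-dimension, low-sample-size (HDLSS) data are often clustered by plotting a few principal component (PC) scores.
The behavior of such data, as the dimension $d\to\infty$ with the sample size $n$ fixed, is described by the geometric representations of \citet{Hall:2005}, \citet{Ahn:2007} and \citet{Yata:2012}.
In the same regime, \citet{Jung:2009} studied the sample eigenvectors of spiked models, and \citet{Hellton:2014} studied their PC scores.
For a mixture of $k$ classes, \citet{Yata:2015} proved that the first $k-1$ sample PC scores of an observation converge to explicit constants which identify its class.
See also \citet{Yata:2020}.
Our comparisons refer to the 2015 paper, whose numbering of conditions and theorems we keep; we have not examined the text of the 2020 paper.

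The main result, Theorem~3, was obtained by \citet{Yata:2015} through four lemmas.
They expanded the eigenvalue equations one component at a time, tracking the small inner products between each eigenvector and the longer mean differences.
They then substituted the expansions into the scores, carried them over to the matrix of centered class means, and compared the eigenvectors of that matrix with the sample ones.
The contribution of this paper is a proof that needs none of these calculations.
A rough lower bound for the eigenvalues and a dimension count give the limits of the true scores.
One exact identity then reduces the sample scores to the true scores.

Both steps have precedents.
Eigenvectors of matrices with widely separated scales are known to be governed by triangular factorizations; see \citet{Stewart:2001}, \citet{Barthelme:2021} and \citet{Usevich:2024}.
Our dimension count is an elementary instance of that principle.
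Splitting a Gram matrix into a low-rank part and a nearly scalar part is standard in HDLSS theory \citep{Jung:2009}, and subtracting the scalar part is the idea of the noise-reduction method of \citet{Yata:2012}.
Realizing a shifted Gram matrix by new points is the additive constant device of multidimensional scaling \citep{Lingoes:1971}.
We do not rely on any result of these papers.

Let $\Pi_1,\dots,\Pi_k$ $(k\ge2)$ be distributions on $\mathbb{R}^d$.
We write $\bmu_m$ and $\bSigma_m$ for the mean and covariance matrix of $\Pi_m$, and $\lambda_{m1}$ for the largest eigenvalue of $\bSigma_m$.
Put $\bmu_{l,m}=\bmu_l-\bmu_m$, $\Delta_{l,m}=\|\bmu_{l,m}\|^2$ and $\Delta_{\min}=\min_{l<m}\Delta_{l,m}\ (>0)$.
We mix the $\Pi_m$s in fixed proportions $\varepsilon_m>0$ with $\sum_m\varepsilon_m=1$.
The mixture has mean $\bmu=\sum_m\varepsilon_m\bmu_m$ and covariance matrix
\begin{equation}
\bSigma=\sum_{m=1}^k\varepsilon_m(\bmu_m-\bmu)(\bmu_m-\bmu)^T+\bW
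=\sum_{l<m}\varepsilon_l\varepsilon_m\bmu_{l,m}\bmu_{l,m}^T+\bW,
\label{cov}
\end{equation}
where $\bW=\sum_m\varepsilon_m\bSigma_m$.
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bSigma$.
Let $\bh_1,\dots,\bh_d$ be corresponding orthonormal eigenvectors, signed so that $\bh_i^T\bmu_{i,i+1}\ge0$ for $i\le k-1$.

The data $\bX=(\bx_1,\dots,\bx_n)$, $n\ge k$, are independent draws from the mixture.
We denote the unobserved class of $\bx_j$ by $m_j$, and also write $\bx_j\in\Pi_{m_j}$.
Put $n_m=\#\{j\mid m_j=m\}$ and $\eta_m=n_m/n$.
Statements about the data are conditional on the labels, and limits are taken as $d\to\infty$ with $k$, $n$ and the labels fixed.
The normalized true PC scores are
$$
z_{ij}=\bh_i^T(\bx_j-\bmu)/\lambda_i^{1/2},\qquad \bz_i=(z_{i1},\dots,z_{in})^T .
$$
For these scores, the only assumption on the spread within classes is the following:
\begin{condition}
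$\max_{m}\lambda_{m1}/\Delta_{\min}\to0$.
\end{condition}

In Section 2, we define the sample PC scores and state the result for two classes.
In Section 3, we state the results for $k$ classes, including the main theorem.
All the proofs are in the Appendix.

\section{Sample PC scores and the two-class model}
\subsection{Preliminary}
Let $\bP_n=\bI_n-\bone_n\bone_n^T/n$, where $\bone_n=(1,\dots,1)^T$.
The dual sample covariance matrix and its eigen-decomposition are
$$
\bS_D=\frac{\bP_n\bX^T\bX\bP_n}{n-1}=\sum_{i=1}^{n-1}\hat\lambda_i\hat{\bu}_i\hat{\bu}_i^T,
\qquad \hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}\ge0 .
$$
The orthonormal vectors $\hat{\bu}_i=(\hat u_{i1},\dots,\hat u_{in})^T$ are signed so that $\hat{\bu}_i^T\bz_i\ge0$.
The normalized sample PC scores are $\hat z_{ij}=n^{1/2}\hat u_{ij}$.

\subsection{Geometric representation when $k=2$}
For any $k\ge 2$, the sample scores are studied under three conditions on the noise:
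\begin{condition}
$\max_{m}\tr(\bSigma_m^2)/\Delta_{\min}^2\to0$.
\end{condition}
\begin{condition}
$\max_{m}\var(\|\bx-\bmu_m\|^2\mid\bx\in\Pi_m)/\Delta_{\min}^2\to0$.
\end{condition}
\begin{condition}
$\{\tr(\bSigma_l)-\tr(\bSigma_m)\}/\Delta_{\min}\to0$ for all $l<m$.
\end{condition}
\begin{remark}
Condition 2 implies Condition 1, because $\lambda_{m1}^2$ is an eigenvalue of $\bSigma_m^2$.
\end{remark}

When $k=2$, let $\br\in\mathbb{R}^n$ have entries $r_j=\eta_2$ for $\bx_j\in\Pi_1$ and $r_j=-\eta_1$ for $\bx_j\in\Pi_2$.
The following representation is a by-product of our argument and is not used for the main theorem.
\begin{theorem}[Yata and Aoshima]
\label{thm1}
Let $k=2$ and $\Delta_{1,2}/\tr(\bSigma)\to c>0$.
Then Conditions 2 to 4 imply
$$
\plim_{d\to\infty}\frac{(n-1)\bS_D}{\tr(\bSigma)}=c\,\br\br^T+(1-\varepsilon_1\varepsilon_2c)\bP_n .
$$
\end{theorem}

\section{PC scores for the $k$-class model}
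\subsection{Limits of true PC scores}
The successive mean differences are assumed to be nearly orthogonal and of decreasing order.
The condition is empty when $k=2$.
\begin{condition}
$\Angle(\bmu_{i,i+1},\bmu_{m,m+1})\to\pi/2$ and $\Delta_{m,m+1}/\Delta_{i,i+1}\to0$ for $1\le i<m\le k-1$.
\end{condition}

For positive weights $w=(w_1,\dots,w_k)$ with sum one, put $w_{(i)}=w_1+\dots+w_i$ and $w_{(0)}=0$.
For $i=1,\dots,k-1$ and $m=1,\dots,k$, define
\begin{equation}
\phi_i^{w}(m)=
\begin{cases}
0 & \text{if } m<i,\\[1mm]
\sqrt{(1-w_{(i)})/\{w_i(1-w_{(i-1)})\}} & \text{if } m=i,\\[1mm]
-\sqrt{w_i/\{(1-w_{(i)})(1-w_{(i-1)})\}} & \text{if } m>i.
\end{cases}
\label{phi}
\end{equation}
These are weighted Helmert contrasts; see \citet{Lancaster:1965}.
We state Theorem 2 of \citet{Yata:2015} in mean square form.
\begin{theorem}
\label{thm2}
Conditions 1 and 5 imply that, for $i=1,\dots,k-1$ and $m=1,\dots,k$,
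\begin{equation}
E\Big[\big\{\bh_i^T(\bx-\bmu)/\lambda_i^{1/2}-\phi_i^{\varepsilon}(m)\big\}^2\,\Big|\,\bx\in\Pi_m\Big]\to0 .
\label{true}
\end{equation}
In particular, $\plim_{d\to\infty}z_{ij}=\phi_i^{\varepsilon}(m_j)$ for $j=1,\dots,n$.
\end{theorem}
\begin{remark}
\label{rem2}
In Theorem~\ref{thm2} and its proof, $d$ serves only to index a sequence of mixtures.
They may lie in Euclidean spaces of any dimensions, and the classes may be discrete.
\end{remark}

The original proof starts from the asymptotic eigenvalues and eigenvectors.
We do not need them, but they can be read off from the scores afterwards.
\begin{corollary}
\label{cor1}
Let $\gamma_i=\varepsilon_i(1-\varepsilon_{(i)})/(1-\varepsilon_{(i-1)})$.
Conditions 1 and 5 imply that $\lambda_i/(\gamma_i\Delta_{i,i+1})\to1$ and $\Angle(\bh_i,\bmu_{i,i+1})\to0$ for $i=1,\dots,k-1$.
\end{corollary}
The constant $\gamma_i$ agrees with Lemma A.2 of \citet{Yata:2015}.
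In their Corollary 2, the factor $\varepsilon_i$ is misprinted as $\varepsilon_{(i)}$.

\subsection{Geometric consistency of sample PC scores}
We now state the main theorem.
\begin{theorem}
\label{thm3}
Let $k\ge2$ and $n_m>0$ for all $m$.
Conditions 2 to 5 imply that
\begin{equation}
\plim_{d\to\infty}\hat z_{ij}=\phi_i^{\eta}(m_j)\qquad\text{for } i=1,\dots,k-1;\ j=1,\dots,n.
\label{sample}
\end{equation}
\end{theorem}
The case $k=2$ is Corollary 1 of \citet{Yata:2015}.
For $k\ge3$, their Theorem~3 gives (\ref{sample}) under Conditions 2 to 5 together with one more:
\begin{condition}
$\max_{i\le k-2,\ m\le k}\bmu_{i,i+1}^T\bSigma_m\bmu_{i,i+1}/\Delta_{\min}^2\to0$.
\end{condition}
A toy example shows that Condition 6 does not follow from the others.
Let $\be_1,\be_2$ be orthonormal.
Take three Gaussian classes with $\bmu_{1,2}=d^{1/2}\be_1$, $\bmu_{2,3}=d^{1/3}\be_2$ and $\bSigma_m=\bI_d+d^{1/2}\be_1\be_1^T$.
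Then $\Delta_{\min}^2=d^{4/3}$, and the variance in Condition 3 is $2\tr(\bSigma_m^2)=O(d)$.
Thus Conditions 2 to 5 hold, while the ratio in Condition 6 exceeds $d^{1/6}$.

\section{Concluding remarks}
The proof explains the form of the limits.
The contrasts (\ref{phi}) arise because, up to signs, only one centered orthonormal system has its $i$th member constant on classes $i+1,\dots,k$ for every $i$.
The same formula appears in Theorems~\ref{thm2} and~\ref{thm3} because the second is the first applied to an empirical distribution.

The proof also shows that orthogonality of the mean differences is inessential.
The angles in Condition 5 are used only for the lower bound (\ref{lower}) below.
That bound holds whenever the Gram matrix of the unit vectors $\bmu_{i,i+1}/\Delta_{i,i+1}^{1/2}$, $i\le k-1$, has its smallest eigenvalue bounded away from zero.
This property survives $o(1)$ changes in the vectors, so it can replace the assumption on the angles in both Theorems~\ref{thm2} and~\ref{thm3}.

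\appendix
\section{Appendix}
Throughout, inequalities between symmetric matrices are in the positive semidefinite order.
By the Courant--Fischer formula, the $i$th largest eigenvalue is monotone in this order.
For vectors and matrices, $o(\cdot)$ and $o_P(\cdot)$ refer to the Euclidean and operator norms.
We identify $\mathbb{R}^d$ with the first $d$ coordinates of $\mathbb{R}^{d+n}$.
The proof of the main theorem consists of Lemma~\ref{lem1} and Sections~\ref{pf2} and~\ref{pf3}.

\subsection{A lemma and its proof}
The lemma moves every observation close to its class mean, while changing the Gram matrix only by a multiple of the identity.
\begin{lemma}
\label{lem1}
Under Conditions 2 to 4, there are a random number $\rho\ge0$ and a random $(d+n)\times n$ matrix $\tilde{\bX}=(\tilde{\bx}_1,\dots,\tilde{\bx}_n)$ such that $\rho=\tr(\bSigma_1)+o_P(\Delta_{\min})$,
$$
\bX^T\bX=\tilde{\bX}^T\tilde{\bX}+\rho\bI_n
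\quad\text{and}\quad
\max_j\|\tilde{\bx}_j-\bmu_{m_j}\|^2=o_P(\Delta_{\min}).
$$
\end{lemma}
\begin{proof}
Let $\by_j=\bx_j-\bmu_{m_j}$ and $\bY=(\by_1,\dots,\by_n)$.
We begin with the usual moment calculation, as in \citet{Yata:2015}.
We have $E\|\by_j\|^2=\tr(\bSigma_{m_j})$, and
$E(\by_j^T\by_{j'})^2=\tr(\bSigma_{m_j}\bSigma_{m_{j'}})\le\max_m\tr(\bSigma_m^2)$ for $j\ne j'$.
Hence Chebyshev's inequality and Conditions 2 to 4 give $\bY^T\bY=\tr(\bSigma_1)\bI_n+o_P(\Delta_{\min})$.

Let $\bQ$ be the orthogonal projection onto the span of $\bmu_1,\dots,\bmu_k$.
Then $E\|\bQ\by_j\|^2=\tr(\bQ\bSigma_{m_j})\le k\max_m\lambda_{m1}=o(\Delta_{\min})$, so that
$$
\bN:=\bX^T(\bI_d-\bQ)\bX=\bY^T\bY-(\bQ\bY)^T\bQ\bY=\tr(\bSigma_1)\bI_n+o_P(\Delta_{\min}).
$$
Let $\rho\ge0$ be the smallest eigenvalue of $\bN$.
Then $\rho=\tr(\bSigma_1)+o_P(\Delta_{\min})$, and $\bN-\rho\bI_n$ is positive semidefinite and $o_P(\Delta_{\min})$.
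Set
$$
\tilde{\bX}=\begin{pmatrix}\bQ\bX\\ (\bN-\rho\bI_n)^{1/2}\end{pmatrix}.
$$
This gives $\tilde{\bX}^T\tilde{\bX}=\bX^T\bX-\rho\bI_n$ and
$\|\tilde{\bx}_j-\bmu_{m_j}\|^2=\|\bQ\by_j\|^2+(\bN-\rho\bI_n)_{jj}=o_P(\Delta_{\min})$.
\end{proof}

\subsection{Proofs of the theorems and the corollary}
\subsubsection{Proof of Theorem 2}
\label{pf2}
First, we bound $\lambda_i$ from below for $i\le k-1$.
Let $\bA_i$ have the columns $\bmu_{l,l+1}/\Delta_{l,l+1}^{1/2}$, $l=1,\dots,i$.
Keeping only the corresponding terms of the last sum in (\ref{cov}), we get $\bSigma\ge(\min_m\varepsilon_m)^2\Delta_{i,i+1}\bA_i\bA_i^T$ for large $d$.
The $i$th eigenvalue of $\bA_i\bA_i^T$ tends to one, since $\bA_i^T\bA_i\to\bI_i$.
Hence
\begin{equation}
\liminf_{d\to\infty}\lambda_i/\Delta_{i,i+1}>0 .
\label{lower}
\end{equation}
By Conditions 1 and 5, it follows that $\max_m\lambda_{m1}=o(\lambda_i)$, and that $\Delta_{m,m+1}=o(\lambda_i)$ for $m>i$.

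In class $m$, the score $\bh_i^T(\bx-\bmu)/\lambda_i^{1/2}$ has variance at most $\lambda_{m1}/\lambda_i\to0$, and mean
$$
g_i(m)=\bh_i^T(\bmu_m-\bmu)/\lambda_i^{1/2}.
$$
So it suffices to show that $g_i\to\phi_i^\varepsilon$ in $\mathbb{R}^k$.
Give $\mathbb{R}^k$ the inner product $\langle f,g\rangle=\sum_m\varepsilon_mf(m)g(m)$, and put $g_0\equiv1$.
For $1\le i,l\le k-1$, we have $\langle g_0,g_i\rangle=0$ and
\begin{align}
&\langle g_i,g_l\rangle=\bh_i^T(\bSigma-\bW)\bh_l/(\lambda_i\lambda_l)^{1/2}\to\delta_{il},
\label{orth}\\
&|g_i(m)-g_i(m+1)|\le(\Delta_{m,m+1}/\lambda_i)^{1/2}\to0\qquad(i<m<k),
\label{flat}
\end{align}
by (\ref{cov}) and the Cauchy--Schwarz inequality, respectively.
Also, $g_i(i)\ge g_i(i+1)$ by the choice of sign of $\bh_i$.

By (\ref{orth}), the sequence $(g_0,\dots,g_{k-1})$ is bounded.
Let $(f_0,\dots,f_{k-1})$ be any of its limit points.
The $f_i$s are orthonormal, and by (\ref{flat}) each $f_i$ is constant on $\{i+1,\dots,k\}$.
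Fix $i\ge1$.
The vectors that are constant on $\{i,\dots,k\}$ form a space of dimension $i$, so $f_0,\dots,f_{i-1}$ is a basis of that space, and $f_i$ is orthogonal to it.
The space contains the indicator of each $m<i$, whence $f_i(m)=0$ for $m<i$.
The two remaining values, $a=f_i(i)$ and $b=f_i(i+1)=\dots=f_i(k)$, satisfy
$$
\varepsilon_ia+(1-\varepsilon_{(i)})b=0,\qquad \varepsilon_ia^2+(1-\varepsilon_{(i)})b^2=1,\qquad a\ge b .
$$
The only solution is $a=\phi_i^\varepsilon(i)$, $b=\phi_i^\varepsilon(i+1)$.
Thus $f_i=\phi_i^\varepsilon$ at every limit point, and $g_i\to\phi_i^\varepsilon$. \qed

\subsubsection{Proof of Theorem 3}
\label{pf3}
By Lemma~\ref{lem1} and Theorem~\ref{thm2}, we have in probability
\begin{equation}
\max_j\|\tilde{\bx}_j-\bmu_{m_j}\|^2/\Delta_{\min}\to0
\quad\text{and}\quad z_{ij}\to\phi_i^\varepsilon(m_j)\quad(i\le k-1,\ j\le n).
\label{as}
\end{equation}
Place the data for all $d$ on one probability space.
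Every subsequence has a further subsequence along which (\ref{as}) holds almost surely.
It therefore suffices to fix a sequence of realizations satisfying (\ref{as}) and to show that $\hat z_{ij}\to\phi_i^\eta(m_j)$ along it.

Let $\tilde\Pi_m$ be the empirical distribution of the $\tilde{\bx}_j$s with $m_j=m$, and mix the $\tilde\Pi_m$s in the proportions $\eta_m$.
By (\ref{as}), $\tilde\Pi_m$ has mean $\bmu_m+o(\Delta_{\min}^{1/2})$ and covariance matrix $o(\Delta_{\min})$.
Each mean difference thus changes in length by a factor $1+o(1)$, and in direction by $o(1)$.
So the new mixture satisfies Conditions 1 and 5.
Its covariance matrix is $\bC\bC^T/n$, where $\bC=\tilde{\bX}\bP_n$.
By (\ref{lower}), its leading eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_{k-1}$ are positive for large $d$.

Next, we identify its scores.
Lemma~\ref{lem1} gives
\begin{equation}
(n-1)\bS_D=\bC^T\bC+\rho\bP_n .
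\label{shift}
\end{equation}
All three matrices annihilate $\bone_n$, and $\bP_n$ is the identity on the orthogonal complement of $\bone_n$.
Hence, for $i\le k-1$, we have $(n-1)\hat\lambda_i=n\tilde\lambda_i+\rho>0$ and $\bC^T\bC\hat{\bu}_i=n\tilde\lambda_i\hat{\bu}_i$.
The vectors $\tilde{\bh}_i=\bC\hat{\bu}_i/(n\tilde\lambda_i)^{1/2}$ are therefore orthonormal eigenvectors of $\bC\bC^T/n$ for the $\tilde\lambda_i$s, and
$$
\bC^T\tilde{\bh}_i/\tilde\lambda_i^{1/2}=n^{1/2}\hat{\bu}_i=(\hat z_{i1},\dots,\hat z_{in})^T .
$$
In other words, the $i$th normalized true score of $\tilde{\bx}_j$ in the new mixture is $\sigma_i\hat z_{ij}$, for a sign $\sigma_i=\pm1$ which may depend on $d$.
We apply (\ref{true}) to the new mixture; see Remark~\ref{rem2}.
Since $\tilde\Pi_{m_j}$ gives mass at least $1/n$ to $\tilde{\bx}_j$, we obtain $\sigma_i\hat z_{ij}\to\phi_i^\eta(m_j)$.

Finally, $\phi_i^\eta$ and $\phi_i^\varepsilon$ have the same pattern of signs, so (\ref{as}) gives
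$$
\sigma_in^{1/2}\hat{\bu}_i^T\bz_i=\sum_{j=1}^n\sigma_i\hat z_{ij}z_{ij}\to\sum_{m=1}^kn_m\phi_i^\eta(m)\phi_i^\varepsilon(m)>0 .
$$
As $\hat{\bu}_i^T\bz_i\ge0$, we must have $\sigma_i=1$ for large $d$. \qed

\subsubsection{Proofs of Theorem 1 and Corollary 1}
When $k=2$, Lemma~\ref{lem1} gives $\tilde{\bX}\bP_n=\bmu_{1,2}\br^T+o_P(\Delta_{1,2}^{1/2})$.
Then (\ref{shift}) becomes
$$
(n-1)\bS_D=\Delta_{1,2}\br\br^T+\tr(\bSigma_1)\bP_n+o_P(\Delta_{1,2}).
$$
By (\ref{cov}) and Condition 4, $\tr(\bSigma_1)=\tr(\bSigma)-\varepsilon_1\varepsilon_2\Delta_{1,2}+o(\Delta_{1,2})$.
Dividing by $\tr(\bSigma)$ proves Theorem~\ref{thm1}.

For Corollary~\ref{cor1}, recall from Section~\ref{pf2} that $1,\phi_1^\varepsilon,\dots,\phi_{k-1}^\varepsilon$ is an orthonormal basis.
Parseval's identity turns (\ref{cov}) into $\bSigma=\sum_{l=1}^{k-1}\bb_l\bb_l^T+\bW$, where
$$
\bb_l=\sum_{m=1}^k\varepsilon_m\phi_l^\varepsilon(m)\bmu_m
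=\gamma_l^{1/2}\sum_{m>l}\frac{\varepsilon_m\bmu_{l,m}}{1-\varepsilon_{(l)}}
=\gamma_l^{1/2}\bmu_{l,l+1}+o(\Delta_{l,l+1}^{1/2})
$$
by Condition 5.
The argument for (\ref{lower}), applied to $\bb_1,\dots,\bb_i$, now gives $\lambda_i\ge\{1+o(1)\}\gamma_i\Delta_{i,i+1}$.
On the other hand, $g_i\to\phi_i^\varepsilon$ gives
$$
(\gamma_i\Delta_{i,i+1}/\lambda_i)^{1/2}\cos\{\Angle(\bh_i,\bmu_{i,i+1})\}=\gamma_i^{1/2}\{g_i(i)-g_i(i+1)\}\to1 .
$$
Both factors on the left lie between $0$ and $1+o(1)$, so both tend to one. \qed

\end{document}
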